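# Prior-Independent Sybil-Proof Diffusion Auctions: Exact Limits on Trees and Gains from Cycles

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a diffusion auction, buyers invite one another through a social network and may also invite fake copies of themselves. Chen et al. introduced the Sybil tax mechanism (STM) against this attack. They showed that no deterministic, non-deficit Sybil-proof mechanism is best in the worst case, and asked how else such mechanisms might be compared. We compare them network by network, for one item, values drawn i.i.d. from an unknown distribution, and no externally verified buyers. On every tree, we determine the best guaranteed ratios of expected welfare to expected highest value and of expected revenue to expected second-highest value. STM attains both, among all individually rational Sybil-proof mechanisms, including randomized ones that run a deficit. Cycles change the answer. If the seller knows one of $n$ buyers and the buyers form an undirected 2-connected graph, STM guarantees only $1/n$ of the optimal welfare. We construct a Sybil-proof mechanism that guarantees $1-1/n$ on these networks, and prove that this is optimal.

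## 1 Introduction

A seller who knows few buyers can reach more by asking them to pass on the news of her sale. Diffusion auctions, introduced by Li et al. [9], make this a dominant strategy. The rewards they use for the purpose can often be collected through invented buyers, called Sybil identities.

Chen, Deng, Wang, Wu and Zhao [1] modeled this attack and proposed STM. Without externally verified buyers, STM pays nothing to intermediaries. The first intermediary who outbids everyone reachable without her keeps the item, however high the bids behind her are. It is natural to ask whether this loss is necessary.

Worst-case analysis does not decide the question. Every deterministic, non-deficit, individually rational Sybil-proof mechanism has worst-case efficiency zero [1], and this remains true when Sybil-proofness is weakened to incentive compatibility [13]. Chen et al. therefore asked for another way to compare Sybil-proof mechanisms, or for a subclass that contains a best one.

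### 1.1 Our Contribution

We fix the network and draw the values i.i.d. from a distribution unknown to the mechanism. Throughout, there is one item and no externally verified buyer. Competing mechanisms must be individually rational and Sybil-proof in expectation. They may randomize, run deficits and be tailored to the network.

1. **STM cannot be improved on trees** (Theorem 1). We give formulas for the optimal welfare and revenue guarantees on every *tree-like* network, a class that contains all trees. STM attains both.
2. **A subclass with a best member** (Theorem 2). Among mechanisms whose allocation depends only on the network and the order of the bids, STM has the highest welfare and revenue at every tree-like profile with distinct positive values.
3. **With cycles, STM can be improved by a factor of $n-1$** (Theorems 3 and 4). Our *cycle resale mechanism* (CRM) lets an intermediary resell at a price set by other bids. Suppose the network is undirected and the seller knows one buyer. Then STM has the optimal welfare guarantee exactly when that buyer lies on no cycle. If the buyers form a 2-connected graph, CRM raises the guarantee from $1/n$ to the optimal $1-1/n$.

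### 1.2 Related Literature

Xiao et al. [13] give a false-name-proof mechanism, IVCG, which agrees on distinct positive bids with the version of STM studied here. Zhang et al. [14] give randomized Sybil-proof mechanisms for values in $[0,1]$, with a welfare guarantee that includes an additive error. Their mechanisms pay intermediaries even on paths, so our bounds cannot assume that rewards vanish. The efficiency bounds of [1, 13] concern deterministic mechanisms, no deficit and adversarial values. Ours need none of these restrictions. Without a network, Pan et al. [11] characterize the second-price auction among non-wasteful, symmetric, incentive compatible Sybil-proof mechanisms.

The prior-independent criterion comes from auction theory [4], and we borrow several other ideas.

- Averaging over scales underlies the reduction to scale-invariant auctions of Hartline, Johnsen and Li [7].
- Correa et al. [3] show that an unknown i.i.d. distribution can reduce a stopping rule to comparisons. Theorem 1 has the same spirit, although our mechanisms see all bids at once and can pay compensation.
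- Bounding an intermediary's income by injecting fake bids one at a time follows Chung and Shi [2]. Related restrictions on shill bidding appear in [5, 8].
- Breadth-first priority is used for Sybil-proofness in [14].

## 2 Preliminaries

We use the model of [1], with randomization allowed. A *network* is a directed graph on a seller $s$ and a set $N$ of $n$ buyers. No edge enters $s$, and every buyer is reachable from $s$. Buyer $i$ has out-neighbors $r(i)$ and value $v_i\ge0$. A *profile* $\theta$ is a network together with values. A network is *undirected* if edges between buyers come in opposite pairs. It is *single-entry* if $s$ has one neighbor, called the *entry*.

A mechanism $\mathcal M$ is defined on all reported profiles, after unreachable buyers are discarded. It outputs winning probabilities $\pi_i$ with $\sum_i\pi_i\le1$ and expected payments $t_i\in\mathbb R$, measurable in the bids. Utility, welfare and revenue are
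$$u_i=v_i\pi_i-t_i,\qquad \mathcal{SW}=\sum_i v_i\pi_i,\qquad \mathcal R=\sum_i t_i .$$
We write $t^+=\max(t,0)$, and $\operatorname{Max}[S]$ for the highest bid in $S$, with $\operatorname{Max}[\emptyset]=0$.

### 2.1 Individual Rationality and Sybil-Proofness

In a *Sybil attack*, buyer $i$ controls a finite set $\phi$ consisting of herself and new identities with any unused names. Each member of $\phi$ reports any bid and any out-neighbors in $\phi\cup r(i)$. All other reports are unchanged, so no other buyer has an edge to a new identity.

**Definition 1.** A mechanism is *individually rational* (IR) if $u_i(\theta)\ge0$ always, and *non-deficit* if $\mathcal R(\theta)\ge0$ always. It is *Sybil-proof* (SP) if, whenever an attack by $i$ turns $\theta$ into $\theta'$,
$$u_i(\theta)\ \ge\ \sum_{j\in\phi}\bigl(v_i\pi_j(\theta')-t_j(\theta')\bigr).$$
The case $\phi=\{i\}$ is *incentive compatibility* (IC).

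### 2.2 Prior-Independent Guarantees

**Definition 2.** Let $G$ have $n\ge2$ buyers with values i.i.d. from $F$, and let $v_{(1)}\ge v_{(2)}$ be the two highest values. The *guarantees* of $\mathcal M$ on $G$ are
$$\operatorname{wel}(\mathcal M,G)=\inf_F\frac{\mathbb E[\mathcal{SW}]}{\mathbb E[v_{(1)}]},\qquad \operatorname{rev}(\mathcal M,G)=\inf_F\frac{\mathbb E[\mathcal R]}{\mathbb E[v_{(2)}]},$$
where $F$ ranges over atomless distributions on $[0,\infty)$ with finite mean.

Both benchmarks are those of a second-price auction attended by all buyers.

### 2.3 Guarantees of STM

A buyer $c$ *dominates* $x$ if every path from $s$ to $x$ contains $c$. Domination is the ancestor relation of the *dominator tree*. Two buyers are *incomparable* if neither dominates the other. We use three sets:

- $\alpha(c)$ is the set of buyers dominated by $c$, including $c$;
- $A(c)=N\setminus\alpha(c)$;
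- $C(x)$ is the set of buyers other than $x$ that dominate $x$.

Every edge entering $\alpha(c)$ ends at $c$.

Call $c$ a *leader* if she outbids everyone in $A(c)$. With distinct bids, every leader dominates the highest bidder. Without verified buyers ($\Gamma_0=\emptyset$ in [1]), STM sells to the leader $c$ closest to $s$ at price $\operatorname{Max}[A(c)]$ and makes no other transfer. It is IR, non-deficit and SP [1, Theorem 2 and Lemma 1].

For $S\subseteq N$, put $q(S)=\prod_{c\in S}\frac{|A(c)|}{|A(c)|+1}$, and define
$$P_1(G)=\frac1n\sum_{x\in N}q(C(x)),\qquad P_2(G)=\binom n2^{-1}\sum_{\{x,y\}\text{ incomparable}}q\bigl(C(x)\cap C(y)\bigr).$$

**Lemma 1.** *On every network, $\operatorname{wel}(\mathrm{STM},G)\ge P_1(G)$ and $\operatorname{rev}(\mathrm{STM},G)\ge P_2(G)$.*

*Proof.* The ranking of the buyers is uniform and independent of the sorted values. List $S\subseteq C(x)$ as $c_1,c_2,\dots$, starting nearest to $s$. Then $A(c_j)\cup\{c_j\}\subseteq A(c_{j+1})$. Whether $c_{j+1}$ leads is independent of the ranking within $A(c_{j+1})$, and that ranking determines which earlier members lead. Hence
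$$\Pr[S\text{ contains no leader}]=q(S).\tag{1}$$
The same holds given that $x$ ranks first. If $S\subseteq C(x)\cap C(y)$, it also holds given that $x,y$ are the top two.

The highest bidder $x$ wins exactly when $C(x)$ contains no leader, which gives the welfare bound. Now let the second-highest bidder $y$ be incomparable with $x$. No member of $C(x)\setminus C(y)$ leads. So if $C(x)\cap C(y)$ contains no leader, $x$ wins and pays $v_y$. This gives the revenue bound. ∎

## 3 Analysis of Forged Branches

In this section $\mathcal M$ is any IR and SP mechanism. We study how often it can sell to someone behind a given buyer. The proofs are in Appendix A.

### 3.1 Closed Buyers and Forks

**Definition 3.** A buyer $c$ is *closed* if every edge leaving $\alpha(c)$ starts at $c$. She is a *fork* if, for each child $y$ of $c$ in the dominator tree, no edge leaves the *branch* $\alpha(y)$ except possibly $(y,c)$. A network is *tree-like* if every buyer is a fork.

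A fork and her children are closed, and $(c,y)$ is the only edge entering the branch $\alpha(y)$. Trees rooted at $s$, directed or undirected, are tree-like. So is any network obtained by attaching trees to a core in which no buyer dominates another.

Our first tool says that a buyer pays a noticeable fraction of her bid at only a few scales.

**Lemma 2.** *Fix the network and all bids but one. Let $\pi(b)$ and $t(b)$ be the remaining buyer's allocation and payment at bid $b$. Then $\pi$ is nondecreasing, and for every $\lambda>0$,*
$$\sum_{m\in\mathbb Z}\frac{t(\lambda2^m)^+}{\lambda2^m}\le2 .$$

A closed buyer $c$ can hide everyone behind her, and she could forge them all if they were absent. *Pruning* at $c$ means deleting $\alpha(c)\setminus\{c\}$. Let $\pi^\circ(b)$ and $t^\circ(b)$ be her allocation and payment at bid $b$ after pruning. Put
$$g=-t^\circ(0)\ge0,\qquad \rho(\theta)=-t_c(\theta)-g,\qquad Y_c(\theta)=\sum_{j\in\alpha(c)\setminus\{c\}}\pi_j(\theta).$$
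Thus $\rho$ is her reward above a baseline, and $Y_c$ is the probability of a sale behind her.

**Lemma 3.** *Let $c$ be closed in $\theta$, let all values in $\alpha(c)$ be at most $H$, and let $h,l>0$.*

*(a) $\sum_{j\in\alpha(c)}\pi_j(\theta)\le\pi^\circ(h)+H/h$.*

*(b) If $v_c>0$ and $\Delta\ge\pi^\circ(h)-\pi^\circ(l)+H/h+l/v_c$, then $Y_c(\theta)\le\Delta+\rho(\theta)/v_c$ and $t_c(\theta)\le\Delta v_c$.*

### 3.2 The Fork Lemma

The next lemma is the main step. At most scales, a mechanism can neither sell behind a fork nor charge her much, as long as no value behind her exceeds hers by more than a fixed factor.

**Lemma 4.** *For all $n\ge2$, $R\ge1$ and $\gamma\in(0,1)$, there is an integer $W=W(n,R,\gamma)\ge1/\gamma$, independent of $\mathcal M$, with the following property.*

*Let $\lambda>0$ and $z_m=\lambda2^m$. Let $\theta^1,\dots,\theta^W$ be profiles on one $n$-buyer network that agree outside $\alpha(c)$. Suppose that in $\theta^m$ we have $v_c\ge z_m$ and all values in $\alpha(c)$ are at most $Rz_m$.*

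*(i) If $c$ is a fork, the averages over $m$ of $Y_c$ and of $t_c^+/v_c$ are at most $\gamma$.*

*(ii) Suppose instead that $c$ is closed and $x\in\alpha(c)\setminus\{c\}$. Suppose the profiles agree outside $\{c,x\}$, the ratio $v_x/z_m$ is a positive constant, and all values outside $\{c,x\}$ are at most $\gamma z_m$. Then the average of $Y_c$ is at most $2\gamma$.*

The idea of (i) is as follows. By Lemma 3(b), a sale behind $c$ requires a reward for $c$. Since she can forge branches separately, that reward is bounded by what the branches pay. By Lemma 3(a), a branch receives hardly more of the item than a single very high bidder in its place would. Replacing the branches one at a time therefore reduces the problem to a star. We place the leaves of the star on nested ranges of scales, where Lemma 2 makes their payments negligible.

## 4 Optimality of the Sybil Tax Mechanism

Let $C_f(x)$ be the set of forks in $C(x)$.

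**Theorem 1 (Main).** *Let $\mathcal M$ be IR and SP, possibly randomized and possibly running a deficit. On every tree-like network $G$ with $n\ge2$ buyers,*
$$\operatorname{wel}(\mathcal M,G)\le P_1(G)=\operatorname{wel}(\mathrm{STM},G),\qquad \operatorname{rev}(\mathcal M,G)\le P_2(G)=\operatorname{rev}(\mathrm{STM},G).$$
*On an arbitrary network, $\operatorname{wel}(\mathcal M,G)\le\frac1n\sum_x q(C_f(x))$.*

The proof is in Appendix B. The hard distribution has many widely separated levels. Each gap between levels is random, over a range far larger than all the gaps above it. A leader's value then lies at a random scale relative to the bids in $A(c)$, and Lemma 4 applies to her.

For example, let $k\ge2$ paths of $d$ buyers each start at the seller. As $d\to\infty$,
$$P_1=\frac1d\sum_{j=0}^{d-1}\frac{(k-1)d}{(k-1)d+j}\longrightarrow(k-1)\ln\frac{k}{k-1},\qquad P_2\longrightarrow1-\frac1k .$$
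So a seller in the middle of a long line can guarantee about $\ln2$ of the welfare and half of the revenue benchmark. At the end of the line, the optimal guarantees are $1/n$ and $0$.

Call a mechanism *ordinal* if, at distinct positive bids, its allocation depends only on the network and the ranking of the bids. STM is ordinal. Within this class no distribution is needed.

**Theorem 2.** *Let $\mathcal M$ be ordinal, IR and SP. At every tree-like profile with distinct positive values, its welfare and revenue are at most those of STM.*

This proof is also in Appendix B.

## 5 Cycle Resale Mechanism

On a single-entry network, STM gives the item to the entry $c$ for free. Every other buyer might be an identity of $c$, so none of them can be recognized as real.

A weaker inference is still available. If a real buyer reaches $w$ along a path that avoids $c$, then $w$ is not an identity of $c$. CRM lets $c$ resell at the bid of $w$, but only to a buyer who reaches $w$ in this way. If $c$ forges the price, she ends up buying from herself.

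We describe CRM for a single entry $c$. If the seller has several neighbors, she first picks one uniformly at random and deletes her edges to the others. Write $x\succ y$ if the pair (bid, name) of $x$ is lexicographically larger than that of $y$.

> **Cycle Resale Mechanism (CRM)**
>
> 1. Let $D$ be the reported graph on the buyers other than $c$. Write $x\leadsto y$ if $D$ has a path, possibly trivial, from $x$ to $y$. Let $U(x)=\{u: u\leadsto x,\ u\notin\alpha(x)\}$.
> 2. Two vertices of a strong component $S$ of $D$ form a *certified pair* if there are paths from $c$ to each of them, inside $S\cup\{c\}$, that share only $c$. The *pivot* $w$ is the $\succ$-largest vertex that is the lower member of a certified pair.
> 3. If there is no pivot, or $c\succ w$, give the item to $c$ for free and stop.
> 4. Call $x$ *high* if $x\succ w$. A high vertex $x$ is a *candidate* if $x\leadsto w$ and every high $u\in U(x)$ satisfies $x\leadsto u$ and $x\succ u$.
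> 5. Order the buyers by distance from $c$, breaking ties by name. The first candidate $x$ wins and pays $\operatorname{Max}[U(x)\cup\{w\}]$. The entry $c$ receives the bid of $w$. There are no other transfers.

For example, let $c,a,b$ form an undirected triangle with values $2,9,6$. The pivot is $b$, so $a$ buys for $6$ and $c$ receives $6$. A single fake bid of $8$ by $c$ belongs to no certified pair. Two mutually linked fake bids of $8$ produce a fake pivot, but $a$ does not reach it and does not buy.

**Theorem 3.** *CRM is well defined, IR, non-deficit and SP on all directed networks.*

The proof is in Appendix C. The difficult case is a buyer who hides edges in order to destroy certified pairs and lower the price. Her reports cannot remove anyone from $U(x)$, and Steps 4 and 5 use this to fix her price and priority.

**Theorem 4.** *Let $G$ be an undirected single-entry network with entry $c$ and $n\ge2$ buyers. Let $\operatorname{opt}(G)$ be the supremum of $\operatorname{wel}(\mathcal M,G)$ over IR and SP mechanisms. Then $\operatorname{wel}(\mathrm{STM},G)=1/n$, and:*

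1. *$\operatorname{opt}(G)=1/n$ if and only if $c$ lies on no cycle of the undirected graph of buyers.*
2. *If $n\ge3$ and the graph of buyers is 2-connected, then $\operatorname{opt}(G)=\operatorname{wel}(\mathrm{CRM},G)=1-1/n$.*

## 6 Discussion

### 6.1 The Cost of Sybil-Proofness

The bound of $1/n$ on single-entry trees is caused by Sybil identities. To see this, order the buyers by distance from $s$, breaking ties by name. Skip a fixed number of them, and offer the item to each later buyer at the highest earlier bid until one accepts.

A buyer cannot change who precedes her, so this mechanism is IC, IR and non-deficit. With the secretary cutoff for $n$ buyers [6], it selects the highest value with probability at least $1/e$. On single-entry trees, Sybil-proofness thus costs a factor of at least $n/e$. If deficits are allowed, the factor is exactly $n$, since VCG is efficient [9].

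### 6.2 Scope of the Results

The distribution must be unknown. If $F$ and $n$ are known, posting one price in the same order is SP, because identities come after their owner. A suitable price obtains half of the expected highest value [12].

Our hard distributions are irregular and very widely spread. Theorem 1 does not settle narrower classes, such as regular distributions.

CRM is designed for a single entry. There its welfare and revenue are never below those of STM. With several entries it can be worse than STM.

## 7 Conclusions

For i.i.d. values from an unknown distribution, STM has the optimal welfare and revenue guarantees on every tree-like network. Behind a single entry, 2-connectivity raises the optimal welfare guarantee from $1/n$ to $1-1/n$. It remains open to find the optimal guarantees on all undirected networks, and to decide whether one mechanism attains them all.

# Appendix

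## A Proofs on Forged Branches

### A.1 The Proof of Lemma 2

By Myerson's lemma [10], IC implies that $\pi$ is nondecreasing and that $t(b)=t(0)+\int_0^b(\pi(b)-\pi(a))\,da$. IR gives $t(0)\le0$. Splitting the integral into dyadic intervals gives
$$t(b)^+/b\le\sum_{j\ge1}2^{-j}\bigl(\pi(b)-\pi(2^{-j}b)\bigr).$$
Since $0\le\pi\le1$, telescoping gives
$$\sum_{m\in\mathbb Z}\bigl(\pi(\lambda2^m)-\pi(\lambda2^{m-j})\bigr)\le j.\tag{2}$$
The sum in the lemma is therefore at most $\sum_{j\ge1}j2^{-j}=2$. ∎

### A.2 The Proof of Lemma 3

After pruning, IC between the values $0$ and $b$ gives $-g\le t^\circ(b)\le b-g$. In $\theta$, buyer $c$ can hide her edges into $\alpha(c)$ and bid $b$. Therefore
$$u_c(\theta)\ge v_c\pi^\circ(b)-b+g.\tag{3}$$
In particular $u_c(\theta)\ge g$.

Let $X=\sum_{j\in\alpha(c)}\pi_j(\theta)$. By IR for the other buyers, the total payment of $\alpha(c)$ is $\sum_{j\in\alpha(c)}(v_j\pi_j-u_j)\le H-g$.

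Now give $c$ the value $h$ in the pruned network. Since she is closed in $\theta$, she can reproduce $\theta$ by an attack with $\phi=\alpha(c)$. By SP,
$$h\pi^\circ(h)+g\ \ge\ h\pi^\circ(h)-t^\circ(h)\ \ge\ hX-H+g.$$
This proves (a).

We have $u_c(\theta)=v_c\pi_c(\theta)+\rho(\theta)+g$. So (3) with $b=l$, followed by (a), gives
$$\pi_c(\theta)+\rho(\theta)/v_c\ \ge\ \pi^\circ(l)-l/v_c\ \ge\ X-\Delta .$$
This is the bound on $Y_c$. As $Y_c\ge0$, it also gives $t_c(\theta)\le-\rho(\theta)\le\Delta v_c$. ∎

### A.3 The Proof of Lemma 4

**Parameters.** Choose $\delta=2^{-k}$, with $k$ an integer, such that $(4+2^n)(1+Rn)^n\delta\le\gamma$. Choose an integer $K$ with $2^K\ge R/\delta$. Put $W_n=1$. For $i=n,\dots,1$, choose a multiple $W_{i-1}$ of $W_i$ with
$$2^{K+W_i}\cdot\frac{2W_i}{W_{i-1}}\le\delta.\tag{4}$$
Let $W$ be a multiple of $W_0$ with $W\ge(K+W_1+2k+2R)/\delta$. All averages are over $m\in\{1,\dots,W\}$.

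Write $z=z_m$ and $H=2^{K+W_1}z$. The function $\pi^\circ$ and the number $g$ of buyer $c$ do not depend on $m$. Put
$$\Delta(m)=\pi^\circ(H/\delta)-\pi^\circ(\delta z)+2\delta .$$
By (2), the average of $\Delta$ is at most $3\delta$. Lemma 3(b), with $h=H/\delta$ and $l=\delta z$, holds with this $\Delta(m)$ whenever $v_c\ge z$ and the values in $\alpha(c)$ are at most $H$. In particular, the average of $t_c^+/v_c$ is at most $3\delta\le\gamma$.

**Part (i): auxiliary profiles.** Let $y_1,\dots,y_d$ be the children of $c$, so $d<n$. Define
$$h_i=\lambda\,2^{K+W_i\lceil m/W_i\rceil},\qquad\text{so that}\qquad Rz/\delta\le h_i\le2^{K+W_i}z\le H.$$
For $S\subseteq\{1,\dots,d\}$ we define two profiles, both depending on $m$.

- $\theta_S$ is obtained from $\theta^m$ by pruning at $y_i$ and giving $y_i$ the value $h_i$, for every $i\in S$.
- $\sigma_S$ is obtained from $\theta_S$ by deleting the branches with $i\notin S$ and setting $v_c=0$.

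In all these profiles $c$ is a fork, with the same $\pi^\circ$ and $g$. Also $\theta_\emptyset=\theta^m$ and $\rho(\sigma_\emptyset)=0$.

**Rewards on stars.** Let $S\ne\emptyset$ and $i=\max S$. In $\sigma_{S\setminus\{i\}}$, buyer $c$ has value zero and can produce $\sigma_S$ by forging $y_i$. By SP,
$$\rho(\sigma_S)\le\rho(\sigma_{S\setminus\{i\}})+t_{y_i}(\sigma_S).$$
Hence $\rho(\sigma_S)\le z\beta(m)$ for all $S$, where
$$\beta(m)=\frac1z\sum_{T\ne\emptyset}t_{y_{\max T}}(\sigma_T)^+ .$$

Fix $T$ and let $i=\max T$. Split $\{1,\dots,W\}$ into consecutive blocks of length $W_{i-1}$. On each block $h_1,\dots,h_{i-1}$ are constant, so only the bid of $y_i$ varies in $\sigma_T$. This bid takes $W_{i-1}/W_i$ distinct values of the form $\lambda2^j$, each equally often.

By Lemma 2, the block average of $t_{y_i}(\sigma_T)^+/h_i$ is at most $2W_i/W_{i-1}$. By (4), the average of $t_{y_i}(\sigma_T)^+/z$ is then at most $\delta$. So the average of $\beta$ is at most $2^n\delta$.

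**Restoring the branches.** Fix $m$ and $S$. For $i\notin S$, let $X_i$ be the total allocation of $\alpha(y_i)$ in $\theta_S$. Apply Lemma 3(a) to the closed buyer $y_i$, with $h=h_i$ and value bound $Rz$. This gives
$$X_i\le\pi_{y_i}(\theta_{S\cup\{i\}})+\delta\le Y_c(\theta_{S\cup\{i\}})+\delta.$$
By IR, this branch pays at most $RzX_i$ in $\theta_S$.

In $\sigma_S$, buyer $c$ can produce $\theta_S$ by changing her bid and forging all branches with $i\notin S$. Hence
$$\rho(\theta_S)\le\rho(\sigma_S)+Rz\sum_{i\notin S}X_i\le z\beta(m)+Rz\sum_{i\notin S}X_i .$$
Since $v_c\ge z$ in $\theta_S$, Lemma 3(b) now gives
$$Y_c(\theta_S)\le\Delta(m)+\beta(m)+R\sum_{i\notin S}\bigl(Y_c(\theta_{S\cup\{i\}})+\delta\bigr).$$

Put $\eta=\Delta(m)+\beta(m)+\delta$ and $B_j=\max_{|S|=j}(Y_c(\theta_S)+\delta)$. Then $B_d\le\eta$ and $B_j\le\eta+RnB_{j+1}$. It follows that $Y_c(\theta^m)\le B_0\le(1+Rn)^n\eta$. The average of $\eta$ is at most $(4+2^n)\delta$, which proves (i).

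**Part (ii).** Let $\tau^m$ be $\theta^m$ with $v_c$ set to zero. IC gives $\rho(\theta^m)\le\rho(\tau^m)$. With value zero in the pruned network, $c$ can forge $\tau^m$. By SP and IR,
$$\rho(\tau^m)\le\sum_{j\in\alpha(c)\setminus\{c\}}t_j(\tau^m)\le t_x(\tau^m)^++\gamma z.$$
Only the bid of $x$ varies in $\tau^m$. By Lemma 2, the average of $t_x(\tau^m)^+/z$ is at most $2R/W\le\delta$. Lemma 3(b) bounds the average of $Y_c$ by $4\delta+\gamma\le2\gamma$. ∎

## B Proofs on the Optimality of STM

### B.1 The Hard Distributions

Fix $n$ and a large integer $L$. Constants in $O(\cdot)$ and $\Theta(\cdot)$ depend only on $n$. Let $\gamma=L^{-3}$, and choose an integer $J$ with $2^{-J}\le\gamma$. Starting from $R_L=2$, define for $\ell=L,\dots,1$
$$W^{(\ell)}=W(n,R_\ell,\gamma),\qquad R_{\ell-1}=2^{J+W^{(\ell)}}R_\ell .$$
Draw $m_\ell$ uniformly from $\{1,\dots,W^{(\ell)}\}$, independently for each $\ell$. Put $Z_0=1$ and $Z_\ell=2^{J+m_\ell}Z_{\ell-1}$.

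These numbers determine an atomless distribution $F$. A buyer draws a *level* $\ell$ uniformly from $\{1,\dots,L\}$ and an independent multiplier $\xi$ uniformly from $[1,1+1/L]$. Her value is $\xi Z_\ell$. For every $\ell$, all values are at most $2Z_L\le R_\ell Z_\ell$, and values at levels below $\ell$ are at most $\gamma Z_\ell$.

Expectations below include the random choice of $F$. Call $c$ *strong* if her level $\ell$ exceeds every level in $A(c)$. Condition on all levels, all multipliers and all $m_k$ with $k\ne\ell$. Then $Z_\ell=\lambda2^{m_\ell}$ for a fixed $\lambda$. Values below level $\ell$ are fixed, and the others are proportional to $Z_\ell$. So Lemma 4(i) applies to every strong fork $c$ and gives
$$\mathbb E[Y_c\mid\text{levels}]\le\gamma,\qquad\mathbb E[t_c^+/v_c\mid\text{levels}]\le\gamma.\tag{5}$$

Call a buyer *top* if her level is $L$. Let $p_k$ be the probability of exactly $k$ top buyers, so $p_k=\Theta(L^{-k})$ for $0\le k\le n$. Given the set of top buyers, the other levels are distinct with probability $1-O(1/L)$, and their order is then uniform.

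### B.2 The Proof of Theorem 1

By Lemma 1, it suffices to prove the upper bounds.

**Welfare.** We always have
$$\mathcal{SW}/Z_L\le\gamma+(1+1/L)\sum_{x\text{ top}}\pi_x.\tag{6}$$
Suppose $x$ is the only top buyer. By (1), the probability that $C_f(x)$ contains no strong buyer is $q(C_f(x))+O(1/L)$. If it contains one, (5) bounds the conditional expectation of $\pi_x$ by $\gamma$. Two or more top buyers occur with probability $O(L^{-2})$. Hence
$$\mathbb E[\mathcal{SW}/Z_L]\le p_1\Bigl(\frac1n\sum_xq(C_f(x))+O(1/L)\Bigr).$$
Some realization of $F$ satisfies the same inequality. Every realization has $\mathbb E[v_{(1)}\mid F]\ge p_1Z_L$. Letting $L\to\infty$ proves the general welfare bound. On a tree-like network $C_f(x)=C(x)$, so this bound is $P_1(G)$.

**Revenue.** Let $G$ be tree-like. By IR, the buyers who are not top pay at most $\gamma Z_L$ in total. We bound the expectation of the top buyers' total payment divided by $Z_L$.

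*Case 1: one top buyer $x$.* Only her bid varies with $m_L$. Lemma 2 gives $\mathbb E[t_x^+/v_x]\le2/W^{(L)}\le2\gamma$, so the bound is $4\gamma$.

*Case 2: two top buyers $x,y$, where $x$ dominates $y$.* Then $x$ is strong, and $t_y\le2Z_LY_x$. By (5), the bound is $4\gamma$.

*Case 3: two incomparable top buyers $x,y$.* If some $c\in C(x)\cap C(y)$ is strong, then $t_x+t_y\le2Z_LY_c$, and the bound is $2\gamma$. Otherwise IR gives the bound $1+1/L$. By (1), the latter event has probability $q(C(x)\cap C(y))+O(1/L)$.

*Case 4: at least three top buyers.* This has probability $O(L^{-3})$, and the bound is $2$.

Summing the cases gives
$$\mathbb E[\mathcal R/Z_L]\le p_2\bigl(P_2(G)+O(1/L)\bigr).$$
Again some realization of $F$ satisfies this inequality, and every realization has $\mathbb E[v_{(2)}\mid F]\ge p_2Z_L$. Let $L\to\infty$. ∎

### B.3 The Proof of Theorem 2

Let $c$ be the winner under STM, and let $p=\operatorname{Max}[A(c)]<v_c$. Multiply every value that is at least $v_c$ by $2^m$. This changes only values in $\alpha(c)$ and preserves the ranking, so $Y_c$ is unchanged under $\mathcal M$. Lemma 4(i) applies for every $\gamma$, so $Y_c=0$. The welfare of $\mathcal M$ is therefore at most $v_c$.

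By ordinality, $\pi^\circ$ equals a constant $\pi^*$ on $(p,\infty)$. Lemma 3(a) with $h\to\infty$ gives $\pi_c\le\pi^*$. Buyer $c$ can prune and bid any $b>p$, and IR gives $t^\circ(b)\le b\pi^*$. Letting $b\downarrow p$ yields $u_c\ge(v_c-p)\pi^*\ge(v_c-p)\pi_c$. Thus $t_c\le p\pi_c$.

By IR, the other buyers in $\alpha(c)$ pay at most zero, and each $j\in A(c)$ pays at most $p\pi_j$. The revenue is therefore at most $p$. ∎

## C Proofs on CRM

### C.1 The Proof of Theorem 3

The choice of the entry does not depend on the reports, so we may fix $c$.

**A candidate exists.** The pivot's partner is high and reaches $w$. Among the strong components that reach $w$ and contain a high vertex, take one that no other such component reaches. Its $\succ$-largest vertex is a candidate.

**IR and non-deficit.** A candidate $x$ outranks $w$ and every member of $U(x)$, whether high or not. So her price is at most her bid. It is also at least the amount paid to $c$.

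Below, $\theta$ is the true profile, $\theta'$ is the result of an attack, and primes refer to $\theta'$. Ranks are compared across profiles as pairs (bid, name).

**Attacks by $c$.** Her truthful utility is $\max(v_c,v_w)$, or $v_c$ if there is no pivot. If one of her identities wins, her total payment is nonnegative, so her utility is at most $v_c$.

Otherwise another real buyer wins, and that buyer reaches $w'$ in $D'$. No real buyer in $D'$ has an edge to a Sybil identity. So the strong component of $w'$ consists of real buyers, and its certified pairs are also certified in $\theta$. Hence $c$ receives at most $v_w$.

**Attacks by $y\ne c$.** By IR, we need only consider an attack in which some $y'\in\phi$ wins at a price $p'<v_y$. We show that $y$ wins in $\theta$ at a price at most $p'$.

Write $U=U(y)$. Contracting $\phi$ to $y$ maps paths of $\theta'$ to walks of $\theta$. Paths of $\theta$ that use no out-edge of $y$ survive the attack.

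*Step 1: $U\subseteq U'(y')$.* Let $u\in U$. There is a path from $c$ to $u$ that avoids $y$, and a simple path from $u$ to $y$ in $D$. Both survive in $\theta'$. The first avoids $\phi$, and the second extends to $y'$ because $y$ dominates $y'$. This proves the inclusion. Since $y'$ is a candidate who pays $p'$,
$$\operatorname{Max}[U]\le p'<v_y,\quad\text{and }y'\text{ reaches in }D'\text{ every }u\in U\text{ that is high in }\theta'.\tag{7}$$

*Step 2: $\theta$ has a pivot $w\succeq w'$.* Take a certified pair of $\theta'$ with lower member $w'$. At most one of its two paths meets $\phi$, since any such path contains $y$. Contraction therefore gives a certified pair of $\theta$.

If neither member is in $\phi$, the pair is unchanged. Otherwise the other member $a$ belongs to $U$, so $y\succ a\succeq w'$ by (7). In both cases $w\succeq w'\succ c$. Thus a resale occurs in $\theta$, and every buyer other than $y$ who is high in $\theta$ outranks $w'$.

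*Step 3: $y$ is a candidate in $\theta$, with price at most $p'$.* There are two cases.

- Suppose $y$ is in the strong component of $w$. One of the two certifying paths avoids $y$, so its endpoint lies in $U$. Hence $v_w\le\operatorname{Max}[U]\le p'$.
- Suppose it is not. Then that component and its certifying paths survive in $\theta'$. So $w'\succeq w$, and Step 2 gives $w'=w$. Again $v_w\le p'$.

In both cases $y\leadsto w$; in the second this follows by contracting a path from $y'$ to $w'$. Also $y$ is high, because $v_y>p'\ge v_w$. By Step 2 and (7), she reaches and outranks every high member of $U$. So she is a candidate, and $\operatorname{Max}[U\cup\{w\}]\le p'$.

*Step 4: no candidate precedes $y$ in $\theta$.* Suppose a candidate $a$ does. Distances up to that of $y$ do not depend on her report, and her new identities are farther from $c$ than she is. So $a$ precedes all of $\phi$ in $\theta'$, and $y$ does not dominate $a$. By Step 2, $a$ is high in $\theta'$. We show that $a$ is a candidate in $\theta'$, which contradicts the choice of $y'$.

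*Case $a\leadsto y$.* Then $a\in U$, so $y\succ a$ and $y\leadsto a$ by Step 3. Since $a$ is a candidate, $y\notin U(a)$. Hence $a$ dominates $y$, and so she dominates all of $\phi$ in $\theta'$. By Step 1, $a$ reaches $y'$, and hence $w'$, in $D'$.

Let $u\in U'(a)$ be high in $\theta'$. Some path from $c$ to $u$ avoids $a$. It therefore avoids $\phi$ and exists in $\theta$. Contraction gives $u\leadsto a\leadsto y$ in $D$, so $u\in U(a)\cap U$. From $u\in U(a)$ we get $a\succ u$. By (7), $a$ reaches $u$ through $y'$ in $D'$. So $a$ is a candidate in $\theta'$.

*Case $a\not\leadsto y$.* Since $a\leadsto w$, buyer $y$ is outside the strong component of $w$. Step 3 then gives $w'=w$.

Moreover $y\not\leadsto a$. Otherwise $y$ would be a high member of $U(a)$, as $a$ cannot dominate a vertex she does not reach. The candidate $a$ would then have to reach $y$.

Consequently no member of $\phi$ reaches $a$ in $D'$. The vertices that reach $a$, their bids, the edges among them and the paths to them from $c$ are thus the same in both profiles. A path from $a$ to $w$ avoids $y$ and also survives. So $a$ is a candidate in $\theta'$.

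Steps 3 and 4 show that the truthful utility of $y$ is at least $v_y-p'$. ∎

### C.2 The Proof of Theorem 4

STM always gives the item to $c$, so its welfare ratio is $\mathbb E[v_c]/\mathbb E[v_{(1)}]\ge1/n$. For the distributions of Appendix B.1, this ratio tends to $1/n$ as $L\to\infty$.

CRM is ordinal. As in Lemma 1, its welfare guarantee is at least the probability that it selects the highest buyer under a uniform ranking. It does so whenever $c$ ranks first, and whenever the top two buyers form a certified pair.

**Part 1.** If $c$ lies on no cycle, each component of $D$ is attached to $c$ by one edge, so $c$ is a fork. Since $A(c)=\emptyset$, we have $q(C_f(x))=0$ for all $x\ne c$. Theorem 1 gives $\operatorname{opt}(G)\le1/n$.

If $c$ lies on a cycle, her two neighbors on it form a certified pair. Hence $\operatorname{wel}(\mathrm{CRM},G)\ge1/n+1/\binom n2$.

**Part 2.** Here $D$ is strongly connected. By the fan version of Menger's theorem, any two vertices of $D$ are joined to $c$ by paths that share only $c$. So every pair in $D$ is certified, and CRM selects the highest buyer unless $c$ ranks second. This gives $\operatorname{wel}(\mathrm{CRM},G)\ge1-1/n$.

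For the upper bound, let $\mathcal M$ be IR and SP, and use the distributions of Appendix B.1. The entry is closed because $\alpha(c)=N$. Suppose $x\ne c$ is the only top buyer. With probability $\frac1{n-1}-O(1/L)$, the level $\ell$ of $c$ exceeds the levels of all buyers outside $\{c,x\}$. Varying $m_\ell$ and applying Lemma 4(ii) then bounds the conditional expectation of $\pi_x$ by $2\gamma$. By (6),
$$\mathbb E[\mathcal{SW}/Z_L]\le p_1\Bigl(\frac1n+\frac{n-1}{n}\cdot\frac{n-2}{n-1}+O(1/L)\Bigr)=p_1\Bigl(1-\frac1n+O(1/L)\Bigr).$$
Choosing a realization of $F$ as in Appendix B.2 and letting $L\to\infty$ gives $\operatorname{wel}(\mathcal M,G)\le1-1/n$. ∎
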